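# THE NUMBER OF TESTS IN ONE PRUNING STEP OF MULTIDIMENSIONAL SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown point of $R^d$ is to be located relative to a fraction of $n$ given hyperplanes, by adaptively testing hyperplanes of our choice. Only the tests are counted. Megiddo's linear-time algorithms rest on the fact that two tests in the plane settle an eighth of the given lines, and he observed that his construction, with one test per dimension, breaks down for $d>2$. It is shown that in every dimension $d$ tests settle at least $n/2^d$ hyperplanes. The constant $2^{-d}$ is best possible, and fewer tests guarantee no positive fraction. The price of a larger fraction $2^{-d/r}$ is then determined to leading order: it is $(\frac12+o(1))\,d\log_2 r$ tests, provided that $r\to\infty$ and $r=o(d/\log d)$. In particular, for fixed $\varepsilon>0$ and large $d$, a fraction $2^{-\varepsilon d}$ is settled by $O(d)$ tests.

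**Key words.** multidimensional search, prune and search, linear programming, linear decision tree, Yao–Yao partition, covering numbers

## 1. Introduction

Megiddo's algorithms for the smallest enclosing circle and for linear programming in $R^3$ [M1] share one step. The constraints are paired, and each pair determines a line. One member of the pair can be discarded once we know on which side of that line the optimum lies. Two carefully chosen lines are then tested, and the answers reveal the side for an eighth of all the lines. Dyer [D1] found such a step independently. Every test is a full problem in one dimension less, so it is natural to ask how few tests a step can use, and how much they can achieve.

To make this precise, let $H$ be a family of $n$ hyperplanes in $R^d$, each given by an affine function $h(x)=a\cdot x+b$. Repetitions are allowed. Let $x^*$ be an unknown point. A *test* returns the sign ($+$, $-$ or $0$) at $x^*$ of an affine function of our choice. A *strategy* is a deterministic decision tree of tests, which may depend on $H$ in any way. The points that give the same answers as $x^*$ form its *cell*, and $h$ is *resolved* if its sign is constant on that cell.

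Let $F(d,q)$ be the largest $f$ such that every $H$ has a strategy of at most $q$ tests which resolves at least $fn$ members, wherever $x^*$ lies. Let $Q(d,f)$ be the least $q$ with $F(d,q)\ge f$. We write $\log$ for $\log_2$.

The step described above gives $F(2,2)\ge\frac18$, which was later improved to $\frac14$ [YKII]. In the concluding section of [M1], Megiddo tries to use one test per coordinate in $R^d$. He finds that the argument needs, in our notation, $d\ge2^{d-1}$. His sequel [M2] uses $2^{d-1}$ tests to resolve a fraction $2^{1-2^d}$. Clarkson [Cl] and Dyer [D2] improved the fraction, still with exponentially many tests.

Later work concentrated on resolving all of $H$, for which $d^{O(1)}\log n$ tests suffice [Me], [ES], [KLM]. Hopkins, Kane, Lovett and Mahajan [HKLM] achieve this with $O(d\log^2d\,\log n)+d^{1+o(1)}$ tests in expectation. The margin argument of [KLM] and [HKLM] is the closest to our subject. After a linear transformation, a fraction $\Omega(1/d)$ of the hyperplanes are at angular distance $\Omega(d^{-1/2})$ from $x^*$, and binary search on the coordinates resolves them with $O(d\log d)$ tests. We have not found in this literature the least useful number of tests, or bounds on what $o(d\log d)$ tests can do.

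We first show that one test per dimension is enough after all, and we find exactly what it yields.

**THEOREM 1.** *For every $d\ge1$ we have $F(d,d)=2^{-d}$, and $F(d,q)=0$ for $q<d$.*

The second result covers all fractions from $2^{-d}$ up to an inverse polynomial in $d$.

**THEOREM 2.** *For every $\delta>0$ there is a constant $C$ such that, whenever $1\le r\le d/(C\log 2d)$,*
$$\tfrac12\,d\log r-\tfrac12\,d\;\le\;Q(d,2^{-d/r})\;\le\;\left(\tfrac12+\delta\right)d\log r+Cd .$$

Both lower bounds come from hyperplanes with independent Gaussian coefficients. This family is therefore the hardest one for $d$ tests, and it remains the hardest to leading order in the range of Theorem 2.

We proceed from the simpler arguments to the harder ones. In § 2 the $d$ tests are obtained from the partition theorem of Yao and Yao and a fixed point argument. The lower bounds are proved in § 3. In § 4 we develop a routine for approximating an unknown point relative to a norm. It is used in § 5 for the upper bound of Theorem 2. The Appendix contains the Euclidean case of the routine.

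## 2. Pruning with $d$ tests

**2.1. Preliminaries.** We first dispose of zero answers (compare [KLM, § 3.4]). Suppose a strategy, none of whose tests vanishes identically, resolves $fn$ members whenever no answer is zero. Fix a point $p$ at which none of its tests vanishes. If a test $g$ returns zero, follow the branch of the sign of $g(p)$.

For small $t>0$ the point $x^*+t(p-x^*)$ then follows the same path with nonzero answers. Hence the cell of $x^*$ lies in the closure of a nonempty open cell. A function which is positive on the open cell is nonnegative on the cell of $x^*$. The latter is convex and relatively open, so the function is either positive or identically zero on it. Thus the modified strategy resolves $fn$ members for every $x^*$.

We use the theorem of Yao and Yao [YY] in the form proved by Lehec [L1, Propositions 5 and 14, Lemma 11, Corollary 13]. To every probability measure $\mu$ on $R^d$ with a positive density one can assign a *center* $c(\mu)$ with the following properties.

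(i) There are vectors $u(\varepsilon_1,\dots,\varepsilon_{j-1})$, for $1\le j\le d$ and $\varepsilon_i=\pm1$, such that for every $\varepsilon\in\{\pm1\}^d$ the cone
$$c(\mu)+\Big\{\sum_{j=1}^d t_j\,\varepsilon_j\,u(\varepsilon_1,\dots,\varepsilon_{j-1}):\ t_1,\dots,t_d\ge0\Big\}$$
has measure $2^{-d}$.

(ii) Every closed half space of measure greater than $1-2^{-d}$ contains $c(\mu)$.

(iii) On this class of measures, $c$ is continuous with respect to weak convergence.

**2.2. Choosing a common point for the tests.** All our tests will pass through one point $v$. Fix $\sigma>0$. Let $(a,b)$ be the coefficient vector of a uniformly random member of $H$, plus $\sigma$ times an independent standard Gaussian vector. For $v\in R^d$, let $\mu_v$ be the distribution of
$$\operatorname{sign}(a\cdot v+b)\,a .$$
This is the gradient of the random affine function, after it has been oriented to be positive at $v$. Orienting hyperplanes toward a moving point is a device familiar from center point theorems for arrangements [ABET], [K].

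**PROPOSITION 1.** *There is a point $v$ with $c(\mu_v)=0$.*

*Proof.* Each $\mu_v$ has a positive density. If $v_k\to v$, then almost surely $\operatorname{sign}(a\cdot v_k+b)\to\operatorname{sign}(a\cdot v+b)$. By (iii), $c(\mu_v)$ is continuous in $v$.

For $|v|=T$ we have
$$\mu_v\{u:u\cdot v<0\}\le\Pr[\,|a\cdot v|\le|b|\,]\le\Pr[\,|b|>\sqrt T\,]+\Pr[\,|a\cdot v/T|\le 1/\sqrt T\,].$$
The density of $a\cdot v/T$ is at most $1/\sigma$. So for large $T$ the right-hand side is less than $2^{-d}$ for all such $v$. By (ii), $c(\mu_v)\cdot v\ge0$ whenever $|v|=T$.

Suppose $c(\mu_v)$ does not vanish in the ball $|v|\le T$. By Brouwer's theorem, the map $v\mapsto-T\,c(\mu_v)/|c(\mu_v)|$ has a fixed point. There $|v|=T$ and $c(\mu_v)\cdot v<0$, a contradiction. ∎

**2.3. The strategy.** Take $v$ from Proposition 1, and the vectors $u(\cdot)$ given by (i) for $\mu_v$. Having received the nonzero answers $\varepsilon_1,\dots,\varepsilon_{j-1}$, test
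$$u(\varepsilon_1,\dots,\varepsilon_{j-1})\cdot(x-v).$$
The resulting cells are translates of the duals of the Yao–Yao cones, which also appear in [L2].

Suppose the answers are $\varepsilon\in\{\pm1\}^d$, and orient the random function $h$ so that $h(v)>0$. With probability $2^{-d}$ its gradient lies in the cone indexed by $\varepsilon$, whose apex is the origin. In that case
$$h(x)=h(v)+\sum_j t_j\,\varepsilon_j\,u(\varepsilon_1,\dots,\varepsilon_{j-1})\cdot(x-v)>0$$
throughout the cell.

It remains to remove the perturbation. Scale the coefficient vector of each of the $2^d-1$ tests to unit length. Let $\sigma\to0$ along a sequence for which all these vectors converge, and consider the limiting strategy.

Let $\Delta$ be a nonempty cell of it with no zero answers, and let $H'$ consist of the members not resolved on $\Delta$. Since $\Delta$ is open and convex, there is a finite set $P\subset\Delta$ on which every member of $H'$ takes both signs. For small $\sigma$ in our sequence, $P$ lies in a single open cell of the strategy for $\sigma$. The perturbed function therefore takes both signs on $P$ with probability at most $1-2^{-d}$. The lower limit of this probability is at least $|H'|/n$. Hence at least $n/2^d$ members are resolved on $\Delta$. Together with § 2.1, this proves $F(d,d)\ge2^{-d}$.

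**2.4. A remark on linear programming.** For fixed $d$ and $\varepsilon>0$, a strategy of $d$ tests that resolves $(2^{-d}-\varepsilon)n$ members can be found in $O(n)$ time. We assume here a real-number model in which polynomial equations of bounded degree can be solved. First compute an $\varepsilon$-approximation of $H$ of constant size [CM]; the ranges are the sets of hyperplanes resolved on a cell given by $d$ sign conditions. A strategy for this sample is then a solution of a semialgebraic problem of constant size.

Applied to paired constraints as in [M1], such a step discards nearly a fraction $2^{-d-1}$ of the constraints of a linear program in $d+1$ variables. This economizes on the tests in one step. It does not improve the dependence of the total running time on $d$, for which see [Ch].

## 3. Lower bounds

**3.1. Preliminaries.** Constant tests are useless, and we omit them. If $q<d$, every open cell contains a straight line, and a hyperplane resolved on the cell must be parallel to that line. If every $d$ of the normals are linearly independent, at most $d-1$ members are resolved. So $F(d,q)=0$.

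For general $q$, put $D=d+1$ and let $\gamma$ be the standard Gaussian measure on $R^D$. Identify $x$ with the ray through $(x,1)$, and $h$ with $(a,b)$. The open cells of a strategy become at most $2^q$ convex cones, which fill a half space up to a null set. Each is defined by at most $q+1$ strict inequalities. One of these cones, $\Gamma$, has
$$\gamma(\Gamma)\ge2^{-q-1}.\tag{1}$$

The hyperplanes resolved on $\Gamma$ lie in $\Gamma^*\cup-\Gamma^*$, where
$$\Gamma^*=\{w:w\cdot X\ge0\text{ for all }X\in\Gamma\}.$$
The cone $\Gamma^*$ is generated by at most $q+1$ vectors, and such cones form a class of finite Vapnik–Chervonenkis dimension. By [VC], for each $\varepsilon>0$ there is a finite sample $H$ from $\gamma$ whose proportion in every such cone is within $\varepsilon$ of the measure of the cone. Thus $F(d,q)$ is at most the supremum of $2\gamma(\Gamma^*)$ over the cones of the kind described that satisfy (1).

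**3.2. Exactly $d$ tests.** The following inequality is known from the study of functional Santaló inequalities [L2]. We include its short proof.

**PROPOSITION 2.** *If a nonempty open cone $\Gamma\subset R^D$ is defined by at most $D$ linear inequalities, then $\gamma(\Gamma)\gamma(\Gamma^*)\le4^{-D}$.*

*Proof.* If the defining vectors do not span $R^D$, then $\gamma(\Gamma^*)=0$. Otherwise, up to boundaries, $\Gamma=SR^D_+$ and $\Gamma^*=S^{-\top}R^D_+$ for an invertible matrix $S$.

Let $\phi$ be the Gaussian density. For $s,t\in R^D_+$ we have $|Ss|^2+|S^{-\top}t|^2\ge2\,s\cdot t$, and hence
$$\phi(Ss)\,\phi(S^{-\top}t)\le\phi(\sqrt{s_1t_1},\dots,\sqrt{s_Dt_D})^2 .$$
The Prékopa–Leindler inequality in logarithmic coordinates [L2, Lemma 8] turns this into
$$\int_{R^D_+}\phi(Ss)\,ds\int_{R^D_+}\phi(S^{-\top}t)\,dt\le\Big(\int_{R^D_+}\phi\Big)^2=4^{-D}.$$
The two Jacobians cancel. ∎

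For $q=d$, (1) gives $\gamma(\Gamma)\ge2^{-D}$, so $2\gamma(\Gamma^*)\le2^{-d}$. This completes the proof of Theorem 1.

**3.3. Any number of tests.**

**PROPOSITION 3.** *For all $d\ge1$ and $q\ge0$, $F(d,q)\le(1-4^{-q/d})^{d/2}$.*

*Proof.* A cap of angular radius $\alpha\le\pi/2$ on the unit sphere of $R^D$ has normalized measure at most $\frac12\sin^d\alpha$. Indeed, the substitution $\sin\theta=u\sin\alpha$ gives
$$\int_0^\alpha\sin^{d-1}\theta\,d\theta=\sin^d\alpha\int_0^1\frac{u^{d-1}\,du}{\sqrt{1-u^2\sin^2\alpha}}\le\sin^d\alpha\int_0^{\pi/2}\sin^{d-1}\theta\,d\theta .$$

Let $\alpha\le\pi/2$ be the radius of a cap of measure $\gamma(\Gamma)$. By (1), $\sin^d\alpha\ge2^{-q}$. On the sphere, $-\Gamma^*$ is at distance at least $\pi/2$ from $\Gamma$. By the spherical isoperimetric inequality [MS], its measure is at most that of a cap of radius $\pi/2-\alpha$. Hence
$$2\gamma(\Gamma^*)\le\cos^d\alpha\le(1-4^{-q/d})^{d/2}.\qquad∎$$

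If $F(d,q)\ge2^{-d/r}$, it follows that $2^{-d/r}\le\exp(-\frac d2\,4^{-q/d})$. Therefore $4^{q/d}\ge r/2$, which is the lower bound of Theorem 2.

## 4. Approximating a point relative to a norm

**4.1. Preliminaries.** Let $U$ be the Euclidean unit ball of $R^m$. Let $N(K,L)$ be the least number of translates of $L$ that cover $K$. If $K$ is convex and symmetric about the origin, then
$$K\subset t\,N(K,tU)\,U,\tag{2}$$
because a ball of radius $t$ covers a length of at most $2t$ of a segment $[-v,v]$.

We also need the lemma of Johnson and Lindenstrauss [JL]. There is an absolute constant $C_0$ such that, for any $\ell$ vectors of $R^m$ and any integer $k$ with $C_0\log2\ell\le k\le m$, some orthogonal projection $P$ of rank $k$ satisfies $|Pp|\ge\frac12\sqrt{k/m}\,|p|$ for each of these vectors $p$.

The following routine is given in the Appendix.

**PROPOSITION 4.** *Let $w\in R^k$ be unknown, with $|w|\le M$, and suppose that affine functions of $w$ can be tested. Let $0<\eta\le1$ and $0<\tau\le M$. A point $w'$ with $|w-w'|\le\eta|w|+\tau$ can be found with*
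$$k\log(1/\eta)+O\big(k+\log(2k)\log(2kM/\tau)\big)$$
*tests.*

**4.2. The algorithm.** We shall need an error that is small compared with another norm of the unknown point. That norm may be smaller than the Euclidean one by a power of $m$, so a direct use of Proposition 4 would cost order $m\log m$ tests. We avoid this by spending high accuracy only on projections of small rank.

**PROPOSITION 5.** *Let $\|\cdot\|$ be a norm on $R^m$ whose unit ball $K$ contains $U$ and satisfies*
$$N(K,2t^2U)\le2e^{\lambda m/t}\qquad(t\ge1).$$
*Let $y\ne0$ be unknown, suppose that linear functions of $y$ can be tested, and let $0<\eta\le1$. Then one can find a linear function $s$ and a point $z$ such that*
$$s(y)>0,\qquad\|z\|=1,\qquad|y/s(y)-z|\le\eta ,$$
*with $m\log(1/\eta)+O(m+\log(2m)\log(1/\eta))$ tests. The implied constant depends only on $\lambda$.*

*Proof.* Take $t=m$ in the hypothesis and apply (2). This gives $\|v\|\le|v|\le C_1m^2\|v\|$ for all $v$, where $C_1$ depends only on $\lambda$. We may assume $C_1\ge192$.

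Let $T$ be the power of two with $m\le T<2m$. For each $t=2,4,\dots,T$, apply the Johnson–Lindenstrauss lemma to the centers of the covering in the hypothesis. We obtain a projection $P_t$, of rank at least $m/t$ and at most $O(m/t)$, such that $|p|\le2\sqrt t\,|P_tp|$ for every center $p$. (If the required rank exceeds $m$, use the identity.) A point $v\in K$ is within $2t^2$ of a center, so
$$|v|\le2t^2+2\sqrt t\,(|P_tv|+2t^2).$$
By homogeneity,
$$|v|\le6t^3\big(\|v\|+|P_tv|\big)\qquad\text{for all }v.\tag{3}$$

Test the signs of the coordinates of $y$. Then $\sum|y_i|$ is the value of a known linear function, and we divide $y$ by it. Affine functions of the new $y$ can be tested by clearing the denominator. Also $\tau\le\|y\|\le1$, where $\tau=1/(C_1m^3)$.

We now run stages $t=T,T/2,\dots,2$. At the beginning of stage $t$ we know a point $z$ with
$$|y-z|\le C_1t^3\|y\|.\tag{4}$$
For $t=T$ the point $z=0$ will do.

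In stage $t$, apply Proposition 4 to $P_t(y-z)$, with relative error $1/(2C_1t^3)$ and additive error $\tau/2$. This yields a point $u$ in the range of $P_t$ with $|u-P_ty|\le\|y\|$. Let $z'$ be a point of least norm $\|z'\|$ subject to $P_tz'=u$. The point $y+(u-P_ty)$ is a candidate, so $\|z'\|\le2\|y\|$. By (3),
$$|y-z'|\le6t^3\big(3\|y\|+\|y\|\big)=192\,(t/2)^3\|y\| .$$
Thus $z'$ satisfies (4) for $t/2$. The stage uses $O((m/t)\log2t+\log^22m)$ tests, and the sum over all stages is $O(m)$.

After the last stage, $|y-z|\le C_1\|y\|$. Apply Proposition 4 once more, to $y-z$, with relative error $\eta/(4C_1)$ and additive error $\eta\tau/4$. This stays within the stated number of tests, and gives a new $z$ with $|y-z|\le\eta\|y\|/2$. Then $\|z\|\ge\|y\|/2$, so $|y-z|\le\eta\|z\|$. Finally, divide both $y$ and $z$ by the known number $\|z\|$. ∎

## 5. Pruning with more than $d$ tests

**5.1. Introduction.** Two examples explain the plan. For Gaussian hyperplanes it suffices to find $x^*$ within an angle of order $r^{-1/2}$, since a fraction $2^{-O(d/r)}$ of the hyperplanes are farther away than that. Now let $H$ consist of $d^2$ tight bundles in random directions. For a typical $x^*$, no member is farther than $O(\sqrt{(\log d)/d})$, and a rough approximation is useless. Here we should instead find a single bundle that can be resolved as a whole.

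We treat all families at once. We choose a Euclidean structure in which most of the hyperplanes form $2^{O(d/r)}d^{O(1)}$ clusters of radius about $\sqrt r$. We approximate the unknown point in that structure, and then find a suitable part of one cluster by binary search.

Throughout this section $0<\delta\le1$ and $2\le r\le d$. All constants depend only on $\delta$.

**5.2. Preliminaries.** We use three known results.

(a) *Isotropic position* ([F]; in this form [HKLM, Proposition 2.11]). For every finite family of nonzero vectors in $R^D$ there is a subspace $W$, of some dimension $m\ge1$, which contains at least a fraction $m/D$ of the family and has the following property. For a suitable inner product on $W$, the members lying in $W$, scaled to unit length, form a family $A$ with
$$\frac1{|A|}\sum_{a\in A}(a\cdot y)^2\ge\frac{|y|^2}{2m}\qquad(y\in W).$$

(b) *Pisier's theorem* [P, Chapter 7]. There is $\kappa=\kappa(\delta)$ such that every symmetric convex body in $R^m$ has a linear image $K$ for which
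$$N(K,tU),\ N(K^\circ,tU)\ \le\ \exp(\kappa m/t^{2-\delta})\qquad(t\ge1).$$
Here $K^\circ$ is the polar body. In particular, both numbers are at most $e^{\kappa m/t}$.

(c) *The inequalities of Sudakov and Dudley* [P, Chapter 5]. For a bounded set $S$, let $\omega(S)=E\sup_{p\in S}p\cdot\xi$, where $\xi$ is a standard Gaussian vector. If $S$ contains $\ell$ points at mutual distances at least $\rho$, then $\omega(S)\ge c_0\rho\sqrt{\ln\ell}$ for an absolute constant $c_0>0$. Also
$$\omega(S)=O\Big(\int_0^\infty\sqrt{\ln N(S,tU)}\,dt\Big).$$

Apply (a) to the coefficient vectors of $H$, with $D=d+1$, and identify $W$ with $R^m$. Evaluation at $x^*$ is a linear functional on $W$, so it is represented by an unknown $y\in R^m$. Every linear function of $y$ can be tested. Our task is to determine the sign of $a\cdot y$ for many $a\in A$. From now on $n$ denotes $|A|$. By repeating all members equally often we may assume that $n$ is as large as we please. Put
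$$\Lambda=5e^{(\kappa+2)m/r},\qquad\nu=\Big\lfloor\frac n{16m^3\Lambda}\Big\rfloor\ge\frac n{32m^3\Lambda}.$$

Call a subfamily $B\subset A$ *large* if it omits at most $n/(4m)$ members. For such a $B$, let $\|v\|_B$ be the average of the $\nu$ largest among the numbers $|a\cdot v|$, $a\in B$. If $|v|=1$, then
$$\sum_{a\in B}|a\cdot v|\ge\sum_{a\in B}(a\cdot v)^2\ge\frac n{4m}.$$
Hence $\|\cdot\|_B$ is a norm, and its unit ball $K_B$ satisfies
$$U\subset K_B\subset4mU.\tag{5}$$
The polar $K_B^\circ$ is the convex hull of the points $(\pm a_1\pm\dots\pm a_\nu)/\nu$, where $a_1,\dots,a_\nu$ are distinct members of $B$. By (5),
$$A\subset4mK_B^\circ.\tag{6}$$

A change of coordinates $y\mapsto Sy$, $a\mapsto S^{-\top}a$ preserves all the products $a\cdot y$. It also preserves (6) and ratios of volumes. Coordinates in which $K_B$ satisfies (b) will be called *regular for $B$*.

**5.3. Forming the clusters.**

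**PROPOSITION 6.** *There is a constant $C_2\ge1$ for which the following holds with $\rho=C_2r^{1/2+\delta}$. Let $B$ be large, and use coordinates regular for $B$. Then all but at most $\Lambda\nu$ members of $B$ can be divided into disjoint clusters, each consisting of $\nu$ members that lie in a ball of radius $\rho$.*

*Proof.* Write $K=K_B$ and $Z=K^\circ$. Remove clusters for as long as possible, and let $B'$ be what remains. Every ball of radius $\rho$ contains fewer than $\nu$ members of $B'$.

We first count the members outside $rZ$. (Sharper estimates of this type appear in [LN].) If $a\notin rZ$, there is $v_0\in K$ with $a\cdot v_0>r$. The set
$$\frac{v_0}r+\Big(1-\frac1r\Big)\{v\in K:a\cdot v\ge0\}$$
lies in $\{v\in K:a\cdot v>1\}$. By symmetry, a uniformly random $v\in K$ has $|a\cdot v|>1$ with probability at least $(1-1/r)^m\ge4^{-m/r}$. On the other hand, each $v\in K$ has $|a\cdot v|>1$ for fewer than $\nu$ members of $B$. Hence at most $4^{m/r}\nu$ members lie outside $rZ$.

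By (b), $rZ$ is covered by at most $e^{\kappa m/r}$ balls of radius $r^2$. Let $V$ be one of them, and let $\ell=\lceil e^{m/r}\rceil$. We claim that $V$ contains fewer than $2\nu\ell$ members of $B'$.

Suppose otherwise. From any $\nu\ell$ members of $B'$ we can greedily select $\ell$ at mutual distances greater than $\rho$, because each selected member excludes fewer than $\nu$. We can therefore select $\nu$ disjoint sets $S_1,\dots,S_\nu$ of this kind in $V$. The average of $\nu$ points, one from each $S_i$, belongs to $Z\cap V$. So Sudakov's inequality gives
$$\omega(Z\cap V)\ge\frac1\nu\sum_i\omega(S_i)\ge c_0\,\rho\sqrt{m/r}=c_0C_2\sqrt m\,r^\delta .$$

For an upper bound, note that $N(Z\cap V,tU)=1$ for $t\ge r^2$. For $1\le t\le r^2$ we use (b), and for $t\le1$ we have $N(Z,tU)\le e^{\kappa m}(3/t)^m$. Dudley's inequality gives
$$\omega(Z\cap V)=O\Big(\sqrt m+\sqrt m\int_1^{r^2}t^{-1+\delta/2}\,dt\Big)=O(\sqrt m\,r^\delta),$$
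with a constant independent of $C_2$. For large $C_2$ this is a contradiction, and the claim follows.

Altogether, $|B'|\le4^{m/r}\nu+2\nu\ell\,e^{\kappa m/r}\le\Lambda\nu$. ∎

**5.4. Choosing the norm.** Discarding the unclustered members changes the norm, so we repeat the construction until the change is small. Let $B_0=A$, and let $B_{i+1}$ be the union of the clusters that Proposition 6 gives for $B_i$. Since $4m^2\Lambda\nu\le n/(4m)$, the families $B_0,\dots,B_{4m^2}$ are all large.

The bodies $K_{B_i}$ increase with $i$. By (5), their volume grows altogether by a factor of at most $(4m)^m<2^{4m^2}$. So for some $i<4m^2$,
$$\operatorname{vol}K_{B_{i+1}}\le2\operatorname{vol}K_{B_i}.$$
Put $L=K_{B_i}$, $B=B_{i+1}$ and $K=K_B$. From now on we use the coordinates regular for $B_i$ in which the clusters were formed. Thus $B$ is a union of at most $n/\nu$ clusters of diameter at most $2\rho$.

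Since $L\subset K$, the usual packing argument gives
$$N(K,tL)\le\frac{\operatorname{vol}(K+\frac t2L)}{\operatorname{vol}(\frac t2L)}\le2\Big(1+\frac2t\Big)^m\le2e^{2m/t}.$$
By (b), $N(tL,t^2U)\le e^{\kappa m/t}$ for $t\ge1$. Consequently the body $K+U$ satisfies the hypothesis of Proposition 5 with $\lambda=\kappa+2$. Let $\|\cdot\|$ denote the norm whose unit ball is $K+U$.

We record one crude bound. By (2) and (b), $L^\circ\subset O(m)U$, so (6) gives $|a|=O(m^2)$ for $a\in A$. Also $K+U\subset O(m^2)U$ by (2). Hence there is a positive integer $M=O(m^4)$ such that
$$|a\cdot v|\le M\qquad(a\in A,\ \|v\|\le2).\tag{7}$$
No test has been made so far.

**5.5. The strategy.** Run the algorithm of Proposition 5 with $\eta=1/(20\rho)$. If its first $m$ tests show that $y=0$, all of $A$ is resolved. Otherwise, replace $y$ by $y/s(y)$. Affine functions of $y$ can now be tested, and we know a point $z$ with
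$$\|z\|=1,\qquad|y-z|\le\eta .$$

Let $\psi$ support $K+U$ at $z$; that is, $\psi\cdot z=1$ and $\psi\cdot v\le1$ on $K+U$. Since $U\subset K+U$, we have $|\psi|\le1$, and so
$$\psi\cdot y\ge1-\eta\ge0.95 .$$
Since $K\subset K+U$, we also have $\psi\in K^\circ$. Therefore
$$\psi=\sum_{a\in B}\theta_a\,a,\qquad|\theta_a|\le1/\nu,\qquad\sum_{a\in B}|\theta_a|\le1 .$$

Divide each cluster into *groups*, according to whether $\theta_a\ge0$ and according to the value of $\lfloor10\,a\cdot z\rfloor$. By (7), the number of groups is at most
$$G=2(20M+1)\,n/\nu .$$
Two members $a,a'$ of the same group satisfy
$$|a\cdot y-a'\cdot y|\le|(a-a')\cdot z|+2\rho\eta\le0.2 .\tag{8}$$
In the groups with negative coefficients, replace $a$ and $\theta_a$ by $-a$ and $-\theta_a$. This changes neither $\psi$ nor (8), and now every $\theta_a\ge0$.

Call a group *heavy* if its coefficients add up to at least $1/(4MG)$. By (7), the other groups contribute at most $\frac14$ to $\psi\cdot y$. Summing over the members of the heavy groups, we obtain
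$$\sum\theta_a\big(a\cdot y-\tfrac12\big)\ge0.95-0.25-0.5>0 .$$

The corresponding sum over any list of groups is an affine function of $y$, and can be tested. Start with the list of all heavy groups, and test the sum over the first half of the list. If it is positive, keep that half. Otherwise keep the other half, whose sum must be positive. After at most $\lceil\log G\rceil$ tests we are left with one heavy group whose sum is positive.

Some member of this group has $a\cdot y>\frac12$. By (8), all its members have $a\cdot y>0$. The reasoning applies to every point that gives the same answers, so the whole group is resolved.

Since $\theta_a\le1/\nu$, the group has at least $\nu/(4MG)$ members. This is a fraction $\Omega(m^{-14}\Lambda^{-2})$ of $A$, and $A$ accounts for at least a fraction $m/(d+1)$ of $H$. The number of tests is at most
$$m\log(20\rho)+O\big(m+\log(2m)\log(20\rho)\big)+\lceil\log G\rceil .$$
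Here $\log G=O(m)$, $m\le d+1$ and $r\le d$. We have proved the following.

**PROPOSITION 7.** *For $0<\delta\le1$ there is $C_3\ge1$ such that, for $2\le r\le d$, every family of hyperplanes in $R^d$ has a strategy of at most $(\frac12+\delta)d\log r+C_3d$ tests which resolves at least a fraction $(2d)^{-C_3}\,2^{-C_3d/r}$ of its members.*

To finish the proof of Theorem 2 we may assume $\delta\le1$. Let $1\le r\le d/(2C_3\log2d)$, and apply Proposition 7 with $2C_3r$ in place of $r$. Each of the two factors in the fraction is then at least $2^{-d/(2r)}$. The number of tests is at most $(\frac12+\delta)d\log r+O(d)$, as required.

## 6. Conclusion

The obstacle noted in [M1] is that a set of $d$ hyperplanes cannot supply a suitable member for each of the $2^{d-1}$ pairs of opposite orthants. Theorem 1 gets around it by letting the direction of each test depend on the earlier answers. Each of the $2^d$ outcomes then receives its own share of the hyperplanes, and the point $v$ makes the shares equal.

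Several questions remain. Proposition 3 shows that resolving half of the hyperplanes requires at least $\frac12d\log d-O(d)$ tests. Our upper bound loses a polynomial factor in the fraction, so it does not show that the constant $\frac12$ is correct there. We also do not know whether $\delta$ can be dropped from Theorem 2; it enters only through Pisier's theorem. Finally, we have counted tests only, and we have given no efficient way of finding them when $d$ is part of the input.

## Appendix. Estimating a vector to a given relative error

We prove Proposition 4. Test the signs of the coordinates of $w$. After reflections we may assume $w\ge0$, and two coordinates can be compared by one test.

Let $I_j$ be the set of coordinates whose ranks, in decreasing order, are $2^j,\dots,2^{j+1}-1$; the last set may be incomplete. Let $m_j$ be the largest coordinate in $I_j$. The sets $I_j$, and the positions of their largest members, can be found by linear-time selection [BFPRT], starting with the last set. The sizes of the successive selection problems decrease geometrically, so $O(k)$ tests suffice. For $j\ge1$, each of the $2^{j-1}$ coordinates in $I_{j-1}$ is at least $m_j$. Hence
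$$\sum_j2^jm_j^2\le3|w|^2 .$$

For each $i\in I_j$, perform a binary search with tests of the form $w_i-\beta m_j$. With $\lceil\log(2/\eta)\rceil$ tests we find $\beta_i\in[0,1]$ such that $|w_i-\beta_im_j|\le\eta m_j/2$. Next, by binary search in $[0,M]$, find for each $j$ a number $m_j'$ within $\tau/k$ of $m_j$. This takes $O(\log(2k)\log(2kM/\tau))$ tests in all.

Put $w_i'=\beta_im_j'$ for $i\in I_j$. Then
$$|w-w'|\le\frac{\sqrt3}2\,\eta|w|+\frac{\tau}{\sqrt k}\le\eta|w|+\tau .\qquad∎$$
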